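# When Is It Safe to Switch Schedulers? An Exact Criterion and an Undecidability Barrier for the Wireless Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract**—A meta-scheduler that switches among throughput-optimal schedulers can make the queues unstable. We study the *safe load* of a family of weighted MaxWeight schedulers: the fraction of capacity below which every switching rule, and hence every learning algorithm, is stable. Arrivals and channels are i.i.d. When one user is served per slot, rates are positive outside a common outage state, and the weights are generic, we characterize the safe load exactly and show that it is computable. Above it, a fixed timetable with $O(\log t)$ switches in $t$ slots is already unstable. When two users can be served per slot, we show that safety is undecidable. For every $K\ge2$ and small $\delta>0$, no algorithm can distinguish families of $K$ schedulers with safe load $1$ from families with safe load at most $1/K+\delta$. This holds even if every fixed random mixture of the schedulers is known to be stable up to full load. In particular, the safe load cannot be approximated within any constant factor.

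**Index Terms**—Wireless Networks, Meta-Scheduling, MaxWeight, Switched Systems, Stability, Undecidability

## I. INTRODUCTION

A base station with several good schedulers can learn online which one to use. Song, de Veciana and Shakkottai [1] formulate this as a bandit problem whose arms are schedulers. The first obstacle they identify is that switching can cause instability, even between two MaxWeight rules that differ only in their weights. Their meta-scheduler therefore changes arms only when the whole system is empty.

This restriction is costly, since a system with many users or a high load empties rarely. One would like to know when it can be dropped. Given the channel, the traffic mix and the candidates, up to what load is *every* switching rule stable? Below that load, any learning algorithm can be used without regard to the queues.

We show that the answer depends on how many users can share a slot. With one user per slot, the dynamics are monotone and, under two nondegeneracy conditions, the question has an exact and computable answer. With two users per slot, as under user pairing, switching among MaxWeight rules can carry out an arbitrary computation.

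### A. Contribution

- *Exact criterion (Theorem 1).* Consider one user per slot, positive rates outside outage, and generic weights. The safe load is the infimum of the loads at which some finite sequence of schedulers increases every fluid queue. It can be computed to any precision. The worst meta-scheduler needs neither feedback nor fast switching.

- *Undecidability (Theorem 2).* From any Turing machine we build a downlink with two users per slot, independent Bernoulli arrivals and $K$ MaxWeight schedulers. If the machine halts, every meta-scheduler is stable at every load below $1$. Otherwise, a memoryless meta-scheduler is unstable at every load in $[1/K+\delta,1)$. In both cases all fixed mixtures are stable at every load below $1$.

The main difficulty in Theorem 2 is the halting case. An adaptive meta-scheduler can corrupt the simulated computation by arbitrarily small amounts, and might thereby keep it running. We introduce a *guard*, a loop of queues that drains the entire system unless such corruption vanishes relative to the backlog.

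### B. Related Work

*Wireless Scheduling.* MaxWeight is throughput-optimal for any fixed positive weights [2], [3]. Instability under switching is noted in [1], without a characterization. Li et al. [4] design a particular stabilizing supervisor for a pool of controllers, whereas we ask when all supervisors are stable. Our comparison lemma adapts the ratio argument of Shneer and Stolyar [5], who give a sufficient stability condition for a single monotone service rule. We also need to handle ties, time-varying control and a converse.

*Switched Systems.* Switching among finitely many stable linear systems is safe if it is slow enough [6]. Theorem 1 shows that no fixed dwell time helps for queues. Its criterion resembles the Berger–Wang formula for the joint spectral radius [7]. Boundedness of matrix products is undecidable [8], and a recent preprint proves undecidability of uniform stability for continuous-time switched linear systems [9].

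*Undecidability in Stochastic Networks.* Gamarnik [10] treats constrained random walks and generalized priority policies. Gamarnik and Katz [11] treat buffer priority networks with deterministic arrivals and some finite buffers. Baeumer and Kresin [12] treat nonlinear Hawkes processes. These results concern one fixed dynamics. Ours concerns all adaptive controls of a single-hop system in which each policy is throughput-optimal.

We borrow three classical ideas: recursive machines that stop from every configuration [13], [14], the coding of stacks by piecewise affine maps [15], and the iteration of a map by alternately holding and writing registers [16]. We prove the versions that we need.

### C. Notation

We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm. Vector inequalities, maxima and minima are coordinatewise. For an interval $I$, $|I|$ is its length and $f[I]$ is the increment of $f$ over $I$. A function is *piecewise linear* (PL) if it is built from rational affine functions by rational linear combinations, maxima and minima.

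## II. MODEL SETTINGS

### A. Traffic and Service Model

There are $u$ users and time is slotted. The arrival vectors $A[t]\in\mathbb Z_+^u$ are bounded and i.i.d., with mean $\lambda$ and $\mathbb P(A[t]=0)>0$. The channel states are i.i.d. on a finite set, independently of the arrivals. State $s$ has probability $\pi_s>0$ and offers a finite set $\mathcal R_s\subset\mathbb Z_+^u$ of rate vectors. One state, the *outage*, offers only the zero vector. If $r[t]$ is the chosen rate vector, then
$$Q[t+1]=(Q[t]+A[t]-r[t])^+,\qquad Q[0]=0 .$$

The capacity region $\mathcal C$ consists of the nonnegative vectors dominated by a point of $\sum_s\pi_s\operatorname{conv}\mathcal R_s$. We fix $\lambda^*>0$ in $\mathcal C$ such that no larger multiple of it lies in $\mathcal C$. We set $\lambda=\theta\lambda^*$ and call $\theta\in(0,1)$ the *load*.

Scheduler $k\in\{0,\dots,K-1\}$ has weights $w^k>0$. It chooses $r\in\mathcal R_s$ to maximize $\sum_i w_i^kQ_i[t]r_i$, with ties broken arbitrarily.

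### B. Meta-Schedulers and the Safe Load

In each slot a *meta-scheduler* computes a probability vector $p[t]$ from the past and draws the scheduler from it. It does so before seeing that slot's channel and arrivals. It is a *mixture* if $p[t]$ is constant, and a *timetable* if the scheduler is a deterministic function of $t$.

**Definition 1.** A meta-scheduler is *stable* if, after any history, the time until all queues are empty has a finite exponential moment. It is *unstable* if, with positive probability, the first busy period never ends and $\liminf_t|Q[t]|/t>0$.

These notions correspond to the stable and unstable arms of [1].

**Definition 2.** The *safe load* $\theta_{\rm safe}$ is the largest $\theta\le1$ such that every meta-scheduler is stable at every load below $\theta$.

### C. Fluid Paths

A sample path is *$\xi$-regular* on $[0,H]$, where $\xi\ge1$, if on every subinterval $I$:

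- each user's arrivals differ from $\lambda_i|I|$ by at most $\xi$;
- the number of slots with scheduler $k$ and state $s$ differs from $\pi_s\sum_{t\in I}p_k[t]$ by at most $\xi$.

By the maximal Azuma inequality, after any history,
$$\mathbb P(\text{not $\xi$-regular on }[0,H])\le Ce^{-\xi^2/(CH)}. \tag{1}$$

Let $\Gamma_k(q)=\sum_s\pi_s\operatorname{conv}\operatorname{argmax}_{r\in\mathcal R_s}\sum_iw^k_iq_ir_i$. A *fluid path* with shares $p(\cdot)$ is a Lipschitz function $q\ge0$ such that, for almost every $t$, some $\mu\in\sum_kp_k(t)\Gamma_k(q(t))$ satisfies
$$\lambda_i-\mu_i\le\dot q_i\le\lambda_i,\qquad \dot q_i=\lambda_i-\mu_i\ \text{ if }q_i>0. \tag{2}$$

We use the standard compactness property of fluid limits [3], [17]. Take $o(n)$-regular paths with initial backlog $O(n)$, and divide time and space by $n$. A subsequence converges locally uniformly to a fluid path, and the integrated shares converge as well. The same holds for sequences of fluid paths with bounded initial states. The reason is that a rate vector that is not optimal at $q$ is not optimal near $q$. In particular, fluid paths exist for all initial states and shares.

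**Lemma 1.** *Suppose that no fluid path has $|q(0)|=1$ and $|q(t)|\ge1/2$ for all $t\ge0$. Then every meta-scheduler is stable. If this is assumed only for paths with given constant shares $p$, then the mixture $p$ is stable.*

The proof is in Appendix A.

## III. A DOWNLINK THAT COMPUTES

This section builds the downlink used in Theorem 2. Fix a Turing machine $\mathcal M$, run on blank input, an integer $K\ge2$, and a rational $\delta\in(0,1/2)$.

### A. The Map to Be Iterated

**Lemma 2.** *From $\mathcal M$ one can compute integers $d$ and $B\ge2$, a rational $x^*\in[0,1]^d$, and PL maps $F:\mathbb R^d\to[0,1]^d$ and $\varphi:\mathbb R^d\to\mathbb R_+$ with the following properties.*

1. *If $\mathcal M$ halts, every orbit of $F$ contains a point where $\varphi>1/2$.*
2. *Suppose that $\mathcal M$ does not halt. If a finite or infinite sequence satisfies $x_0=x^*$ and $\sum_{n\ge1}B^n\|x_n-F(x_{n-1})\|\le1/(4B)$, then $\varphi$ vanishes within distance $1/(4B)$ of every $x_n$.*

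The proof is in Appendix B. Set
$$\delta_0=\frac{\delta}{100K},\quad C_0=\frac{256K}{\delta_0},\quad \varepsilon=\frac1{4C_0},\quad\gamma=2^{20}B^3,\quad\rho_1=1-\frac\delta4,\quad\rho_2=1-\frac\delta2 .$$

For $v=(v_0,\dots,v_{d+1})\ge0$ with $e=\|v\|>0$, let $x(v)=(2v_i/e-1)_{i=1}^d$ and
$$G(v)=\gamma\Big(e,\ \tfrac e2\big(1+F(x(v))\big),\ \tfrac18v_{d+1}\Big),\qquad\Phi(v)=e\,\varphi(x(v)).$$
Both maps extend to homogeneous PL functions. They satisfy $\|G(v)\|=\gamma e$ and $x(G(v))=F(x(v))$. The last coordinate, called the *margin*, grows more slowly than the others.

### B. Gates

Users are arranged in layers indexed modulo $K$. Scheduler $k$ gives layer $l$ the weight $\kappa^{-((l-k)\bmod K)}$, where $\kappa$ is large. We use one symbol for a user and its queue length, and identify a linear form with its coefficient vector.

A *unit* in layer $l$ is one user or a pair of users. Its *level* $\ell$ is its total backlog. It has a *target* $T$, which is a function of the queues in layer $l-1$, and a channel state called its *gate*. There are two kinds of gate, both using a large integer rate $R$.

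- If $T$ is linear, the gate offers the positive and the negative part of the vector $R(\ell-T/\kappa)$. We say that the first option *drains* the unit.
- If $T=\min\{T',T''\}$, where $T'$ and $T''$ are positive multiples of single queues, the gate offers $R(\ell+T'/\kappa)$, $R(\ell+T''/\kappa)$ and $R(T'+T'')/\kappa$. The first two options drain the unit.

Comparing weighted sums gives the following rule, apart from ties:
$$\text{scheduler }k\ne l\text{ drains iff }\ell>T,\qquad\text{scheduler }l\text{ drains iff }\ell>T/\kappa^K. \tag{3}$$

A state has *speed* $\sigma$ if its probability is $\sigma/(RZ)$. In this construction we measure time in units of $Z$ slots. A gate of speed $\sigma$ can then serve its unit at rate $\sigma$. It serves the users in its target only at rate $O(\sigma/\kappa)$.

### C. Wiring

*1) Scale, registers and probe.* Layer $0$ contains a user $N$, the *scale*, and pairs $(z,z')$ whose target will equal $(\gamma+4)N$.

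Three *registers* $v^j\in\mathbb R_+^{d+2}$, $j\in\mathbb Z_3$, store each coordinate as $(z-z')^+$ in its own pair. Each such pair has two more states, both of speed $\sigma_w$. One is a *write gate*: a linear gate with $\ell=z-z'$. The other serves only $z'$, at rate $R$.

One more pair is the *probe*, with value $o=z-z'$. It has a write gate of speed $\sigma_p$. If $K>2$, it also has a state of speed $(1-2/K)\sigma_p$ that serves only $z$, at rate $R$.

*2) Readers.* Using a queue in a target also serves that queue, which would corrupt stored values. Each paired user $z$ is therefore read through $K$ *buffers* $b^0,\dots,b^{K-1}$ and a *reader* $\tilde z$.

The buffers belong to no layer. The weight of $b^k$ is $\kappa$ times that of $z$ under scheduler $k$, and $1/\kappa$ times that of $z$ under the other schedulers. Its gate offers $Rb^k$ and $Rz/\kappa$. It thus obeys (3) with $l=k$ and $T=z$, and with $\kappa^2$ in place of $\kappa^K$.

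The reader lies in layer $0$. With $R'=R/(\kappa-1/\kappa)$, its gate offers $R\tilde z+R'z/\kappa$ and each of $R'b^0,\dots,R'b^{K-1}$. Scheduler $k$ drains it iff $\tilde z$ exceeds
$$T^k=\frac{\max\{\kappa b^k,\ \max_i b^i/\kappa\}-z/\kappa}{\kappa-1/\kappa}.$$
Note that $|T^k-z|\le2\max_i|b^i-z|$. For a reader, a condition on "the target" is required of every $T^k$.

Every option of a given buffer or reader gate removes the same amount from
$$\hat z=z+\kappa^{-1}\textstyle\sum_kb^k ,$$
provided no service is unused. No other gate reads $z$ or its buffers.

*3) Circuit.* Let $E_j=\|v^j\|$, $E=\max_jE_j$ and $m=\max_jv^j_{d+1}$. Define
$$g_j=20\gamma\min\{N-E_{j-1},\ 2E_{j-1}-N,\ N-4E_{j+1}\}^+,$$
$$L^j=\min\{G(v^{j-1}),g_j\},\qquad\psi=N+\min\{g_0,3N\}.$$
The *alarm* $a$ is the maximum of $0$ and the terms
$$0.8N-E,\qquad N-z,\qquad\min\{g_j,\Phi(v^{j-1})\},\qquad|o-\psi|-N/10, \tag{4}$$
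over all paired users $z$ and all $j$.

A *node* is a one-user unit with target $\alpha q_1+\alpha'q_2$, where $\alpha\ge0$. Its inputs are earlier nodes, readers or $N$. Its *ideal value* is the positive part of this form evaluated at the ideal values of the inputs. The ideal value of $N$ is $N$, and that of a buffer or reader of $z$ is $z$.

Every homogeneous PL function of $N$ and the paired users is a difference of two ideal values, by induction using $\max\{f,g\}=g+(f-g)^+$. A nonnegative one is therefore a single ideal value. Chains of copy nodes move values to any layer. We build a feedforward circuit that supplies the following in layer $K-1$:

- the coordinates of $L^j$, as targets for the write gates of register $j$;
- $5N$, as the target for the write gate of the probe;
- $(\gamma+4)N$, as the target for all pairs;
- a user $c$ with ideal value $(N+\min\{\varepsilon N,m\}-a)^+$.

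The user $c$, which we also call a node, has a minimum gate. One input has the stated ideal value, and the other is $(1+\varepsilon)N$. This second input and the pair target are obtained from $N$ by copying and scaling alone. Buffers, readers and nodes have speed $\sigma_c$, and pairs have speed $\sigma_z$.

*4) Guard.* The users $h_1,\dots,h_K$ close the loop.

| User | Layer | Target | Speed |
|---|---|---|---|
| $h_1$ | $1$ | $2h_K-N$ | $\Lambda$ |
| $h_l$, $1<l<K$ | $l$ | $h_{l-1}$ | $\Lambda$ |
| $h_K$ | $0$ | $\min\{c,h_{K-1}\}$ | $\Lambda$ |
| $N$ | $0$ | $2h_{K-1}$ | $1$ |

*5) Parameters.* Take $\sigma_w=200\gamma/\delta_0$. Then choose $\sigma_p,\sigma_z,\sigma_c,\Lambda,\kappa$ in this order, each sufficiently large. Every requirement used below is a computable lower bound in terms of earlier choices. In particular, the service offered to a user of speed $\sigma$ outside its unit's gate has rate at most $\delta_0\sigma$.

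Choose $R$ to make all rates integers. Choose $Z$ larger than the sum of all speeds plus one, and give the remaining probability to the outage.

Arrivals are independent Bernoulli. In units of $Z$ slots, $\lambda_i^*=\rho_2\Lambda$ for guard users and $\lambda^*_i=\rho_1\sigma$ for other users of speed $\sigma$. Always draining serves these rates. Finally, add an isolated user served at rate $1$ in its own state of speed $1$, with $\lambda_i^*$ equal to its capacity. Then $\lambda^*$ is on the boundary of $\mathcal C$. Every rate vector has at most two nonzero entries.

## IV. MAIN RESULTS AND DISCUSSION

### A. Analysis of Key Design Choices

The statements in this part apply to $\xi$-regular paths and, with $\xi=0$, to fluid paths. Constants in $O(\Delta)$ may depend on the circuit and on the speeds up to $\sigma_c$. They do **not** depend on $\Lambda$, $\kappa$, $R$ or the time horizon.

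*1) Gates.* Let $\Delta$ be at least a sufficiently large instance-dependent multiple of $\xi$. Under any meta-scheduler, a unit of speed $\sigma$ obeys two laws.

- **(L0)** Each of its users satisfies $|q[I]|\le2\sigma|I|+\Delta$.
- **(L1)** If $\ell>T^+$ throughout $I=[t,t')$, then $\ell(t')\le(\ell(t)-\delta_0\sigma|I|)^++\Delta$.

For (L1), every scheduler drains by (3), so each user of the unit has net drift at most $-(1-\rho_1)\sigma$.

Now suppose that $\theta\ge1/(2K)$, that $\Delta$ also includes the term $2\sigma_c\beta$, and that
$$\int_Ip_k\le(\theta\rho_2+\delta_0)|I|+\beta\qquad\text{for all }k\text{ and }I. \tag{5}$$
Then every unit outside the guard obeys a third law.

- **(L2)** If $\ell<T$ throughout $I$, then $\ell[I]\ge\delta_0\sigma|I|-\Delta$.

Indeed, at most one scheduler drains the unit, and $\theta(\rho_1-\rho_2)\ge3\delta_0$.

For a pair put $\hat v=\hat z-\hat z'$. The arrivals and the pair, buffer and reader gates contribute equally to $\hat z$ and $\hat z'$, up to $O(\xi)$. As long as the pair and its buffers have no unused service, (3) and (5) give two more laws. In them $T$ is the target of the write gate.

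- **(L3)** For a register pair, $-\Delta\le\hat v[I]\le2\sigma_w|I|+\Delta$. If $z-z'>T$ throughout $I$, then $\hat v[I]\le\Delta$. If $z-z'<T$ throughout $I$, then $\hat v[I]\ge2\delta_0\sigma_w|I|-\Delta$.
- **(L4)** For the probe, if $T/\kappa^K<o<T$ throughout $I$, then $\hat v[I]=2\sigma_p\int_I(1/K-p_0)+O(\xi)$.

A register therefore holds its value without drift, whatever the load and the shares.

**Lemma 3 (Tracking).** *Consider a unit of speed $\sigma$. Let $f\ge0$ satisfy $|f[I]|\le\delta_0\sigma|I|/2+O(\Delta)$ for all $I\subset[t,t']$. If $T^+\le f+O(\Delta)$ on $[t,t']$, then*
$$(\ell-f)(t')\le\big((\ell-f)(t)-\delta_0\sigma(t'-t)/2\big)^++O(\Delta).$$
*If (L2) holds and $T^+\ge f-O(\Delta)$, the same bound holds for $f-\ell$.*

*Proof.* Take $C$ with $T^+\le f+C\Delta$. Apply (L1) from the last time at which $\ell-f\le C\Delta$, or from $t$ if there is no such time. The second claim follows in the same way from (L2), since $0\le\ell<T^+$ implies $\ell<T$. $\square$

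By (L0), all ideal values satisfy the hypothesis on $f$ when $\sigma_c$ is large.

*2) Registers.* Call an interval *$\Delta$-good* if the following hold on it:

- the laws (L0)–(L4) apply, and $N$ is below its target;
- buffers, readers and nodes are within $O(\Delta)$ of their ideal values;
- pair sums are within $O(\Delta)$ of $(\gamma+4)N$;
- $a\le N/10$, and $\Delta/N$ is below a small constant independent of $\Lambda$.

On a good interval, $N$ is nondecreasing up to $\Delta$. By (4), $E\ge0.7N$ and $z\ge0.9N$, so pairs and buffers have no unused service. Moreover, $\hat v=(1+K/\kappa)(z-z')+O(\Delta)$.

Let $v$ be a register coordinate and $L$ the corresponding coordinate of $L^j$. By (L3) and the same last-time argument,
$$v(t)-O(\Delta)\le v(t')\le\max\Big\{v(t),\sup_{[t,t']}L\Big\}+O(\Delta), \tag{6}$$
$$v(t')\ge\min\Big\{(z-z')(t)+200\gamma(t'-t),\ \inf_{[t,t']}L\Big\}-O(\Delta). \tag{7}$$

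Call a time *$j$-ready* if $E_j\ge0.7N$ and $E_{j-1},E_{j+1}\le0.26N$.

**Lemma 4 (One step).** *Suppose that $e:=E_j(t)\ge N(t)/2$ and $E_{j-1}(t)\le0.26N(t)$. Let $t'$ be the first later time with $N\ge3.9e$, and let $[t,s]\subset[t,t']$ be $\Delta$-good.*

1. *On $[t,s]$ we have $g_j=g_{j-1}=0$, and $v^j$ and $v^{j-1}$ change by $O(\Delta)$.*
2. *Suppose also that $t$ is $j$-ready, and put $\nu=\max\{e,1.04N(t)\}$. Then*
$$v^{j+1}(s)\le\max\{v^{j+1}(t),G(v^j(t))\}+O(\Delta).$$
*Equality holds up to $O(\Delta)$ once $N$ has reached $\nu+0.2e$, and at that moment $g_{j+1}\ge\gamma e$. If $s=t'$, then $t'$ is $(j+1)$-ready.*

*Proof.* While $g_j=g_{j-1}=0$, the two registers are constant up to $O(\Delta)$ by (6). Then $2E_{j-1}-N$ and $N-4E_j$ stay negative, with a margin proportional to $N$. So neither $g_j$ nor $g_{j-1}$ can become positive. This proves part 1.

The upper bound in part 2 follows from (6). Since $t$ is ready, $\nu<1.49e$. The scale takes at least $e/25$ time units to go from $\nu+0.1e$ to $\nu+0.2e$. During this passage all three terms in $g_{j+1}$ are at least $0.1e-O(\Delta)$. Hence $g_{j+1}\ge\gamma e$ and $L^{j+1}=G(v^j(t))+O(\Delta)$.

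The passage starts with $z-z'\ge-2\gamma e$, so (7) shows that the write is completed. By (6) the written value persists. Finally, at $t'$ we have $E_{j+1}=\gamma e+O(\Delta)$, while the other two norms are at most $e+O(\Delta)<0.26\cdot3.9e$. $\square$

Let $t_n$ be successive ready times. Let $e_n$ and $x_n$ be the norm and the value of $x(\cdot)$ for the current register at $t_n$. The overwritten contents are below $0.4e_n$, while the first $d+1$ coordinates of $G$ are at least $\gamma e_n/2$. Therefore
$$e_{n+1}=\gamma e_n+O(\Delta),\qquad x_{n+1}=F(x_n)+O(\Delta/e_n). \tag{8}$$

### B. Main Results

We begin with one user per slot.

**Assumption 1.** Every state other than the outage is a vector $s$ of positive integers, and its options are to serve one user $i$ at rate $s_i$.

**Assumption 2 (Generic weights).** Take any $n\ge2$ distinct users $i_1,\dots,i_n$, with $i_{n+1}=i_1$, any non-outage states $s^1,\dots,s^n$, and any schedulers $k_1,\dots,k_n$ that are not all equal. Then
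$$\prod_jw^{k_j}_{i_j}s^j_{i_j}\ne\prod_jw^{k_j}_{i_{j+1}}s^j_{i_{j+1}} .$$

Assumption 2 excludes finitely many nontrivial polynomial equations in the weights, so it holds for almost all weights.

An *expanding cycle* is a strictly positive fluid path on a finite interval $[0,H]$ that uses one scheduler at a time, switches finitely often, and satisfies $q(H)>q(0)$. Let $\theta_c$ be the infimum of the loads that admit one, with $\theta_c=1$ if there are none.

**Theorem 1.** *Under Assumptions 1 and 2, $\theta_{\rm safe}=\theta_c$. More precisely:*

1. *If $\theta<\theta_c$, every meta-scheduler is stable.*
2. *If $\theta>\theta_c$, there is an unstable timetable that makes $O(\log t)$ switches in the first $t$ slots. Its minimum dwell time can be made arbitrarily large.*
3. *For rational $\pi$, $\lambda^*$ and weights, an algorithm computes $\theta_c$ to any prescribed precision.*

*Proof of Theorem 1.* The complete proof is in Appendix C. A comparison lemma shows that, under the same shares, a path at a higher load stays above a path at a lower load. An expanding cycle can therefore be repeated at geometrically growing scales. Conversely, a path that never drains can be inflated into an expanding cycle at any higher load. Both alternatives have finite certificates. $\square$

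With two users per slot, no such algorithm exists.

**Theorem 2.** *Given a Turing machine $\mathcal M$, an integer $K\ge2$ and a rational $\delta\in(0,1/2)$, one can compute a downlink and $K$ MaxWeight schedulers with the following properties. All data are rational, arrivals are independent Bernoulli, and at most two users are served per slot.*

1. *Every mixture is stable at every load $\theta<1$.*
2. *If $\mathcal M$ halts, every meta-scheduler is stable at every load $\theta<1$.*
3. *If $\mathcal M$ does not halt, one meta-scheduler is unstable at every load $\theta\in[1/K+\delta,1)$. Its probabilities depend only on the current queue lengths and are all within $\delta$ of $1/K$.*

*Proof of Theorem 2.* The complete proof is in Appendix D. On a fluid path that does not drain, the guard must stay close to $N$. This forces (5) with $\beta$ proportional to the margin, which becomes negligible relative to $N$. The registers then follow an orbit of $F$ with vanishing error, which is impossible if $\mathcal M$ halts. The probe excludes constant shares. If $\mathcal M$ does not halt, the margin grows faster than the noise, and the computation continues forever with positive probability. $\square$

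**Corollary 1.** *Consider downlinks that serve at most two users per slot. For each rational $\theta\in(1/2,1)$, it is undecidable whether two given MaxWeight schedulers are stable at load $\theta$ under every meta-scheduler. If $K$ is part of the input, no algorithm approximates $\theta_{\rm safe}$ within any constant factor. Both statements hold under the promise that all mixtures are stable at all loads below $1$.*

*Proof.* For the first claim take $K=2$ and $\delta\le\theta-1/2$. For an approximation factor $C$, take $1/K+\delta<C^{-2}$. In either case an algorithm would decide whether $\mathcal M$ halts. $\square$

## V. CONCLUSION

With one user per slot, positive rates and generic weights, one can compute the load up to which a learning algorithm may switch freely. Above that load, no fixed dwell time restores safety. With two users per slot, no algorithm recognizes exactly the safe families, and checking all mixtures does not suffice. This supports the approach of [1], which builds stability into the meta-scheduler itself.

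The instances in Theorem 2 have many users and widely separated weights, so the theorem does not preclude tests for restricted classes. The one-user-per-slot case with zero rates or nongeneric weights remains open.

## REFERENCES

[1] J. Song, G. de Veciana, and S. Shakkottai, "Meta-scheduling for the wireless downlink through learning with bandit feedback," *IEEE/ACM Trans. Netw.*, 2022.

[2] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

[3] M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting, "Scheduling in a queuing system with asynchronously varying service rates," *Probab. Eng. Inf. Sci.*, 2004.

[4] Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, "Online switching control with stability and regret guarantees," in *Proc. L4DC*, 2023.

[5] S. Shneer and A. Stolyar, "Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks," arXiv:1810.08711.

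[6] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[7] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, 1992.

[8] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Syst. Control Lett.*, 2000.

[9] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[10] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, 2002.

[11] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, 2009.

[12] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766.

[13] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, 1966.

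[14] J. Cassaigne, N. Ollinger, and R. Torres-Avilés, "A small minimal aperiodic reversible Turing machine," *J. Comput. Syst. Sci.*, 2017.

[15] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, 2001.

[16] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, 1995.

[17] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models," *Ann. Appl. Probab.*, 1995.

## APPENDIX A: PROOF OF LEMMA 1

By compactness there are $H,\eta>0$ such that, for large $n$, every path that starts with backlog $n$ and is $\eta n$-regular on $[0,Hn]$ reaches backlog at most $n/2$ in that interval. Otherwise a diagonal limit would contradict the hypothesis.

Let $\tau$ be this hitting time, capped at $Hn$. Since $|Q[\tau]|\le Cn$ always, (1) gives
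$$\mathbb E\,e^{\alpha'\tau+\alpha|Q[\tau]|}\le e^{\alpha'Hn}\big(e^{\alpha n/2}+Ce^{-n/C}e^{\alpha Cn}\big)\le e^{\alpha n}$$
for small $\alpha>0$, then small $\alpha'>0$, and all $n$ above some $n_1$. Iterating, the time $\tau_1$ to reach $\{|Q|\le n_1\}$ from backlog $n$ satisfies $\mathbb Ee^{\alpha'\tau_1}\le e^{\alpha n}$.

In a nonempty system, with probability bounded below, a slot has no arrivals and a state that can serve a backlogged user. Every MaxWeight rule then removes a packet. So from $\{|Q|\le n_1\}$ the system empties within $n_1$ slots with probability bounded below. The number of attempts has a geometric tail, and their durations have uniformly bounded conditional exponential moments. The emptying time therefore has a finite exponential moment. $\square$

## APPENDIX B: PROOF OF LEMMA 2

**A stack machine.** We use a finite control with finitely many infinite stacks. A step reads the control state and all top symbols. It then either stops, or changes state and performs at most one push or pop on each stack.

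Two stacks hold *piles* of tokens, called *source* and *own*. Their roles are exchanged at every call and return. The size of a pile is the number of tokens above the first other symbol, and may be infinite. A special symbol $\infty$ supplies tokens without being popped and makes the size infinite. Other stacks hold return addresses, the tape of $\mathcal M$ and a log. The machine executes this procedure.

**Run:**

1. Push a separator on the own pile. Start a fresh simulation of $\mathcal M$ above new end markers.
2. While the source has a token: call Run; move a token from source to own; simulate and log one step of $\mathcal M$, and stop the machine if $\mathcal M$ halts.
3. While the own pile has a token: move it to the source; undo one logged step; call Run; stop the machine if the source has no token.
4. Remove what line 1 pushed, and return.

Apart from calls, each instruction takes a bounded number of steps. An instruction that cannot be carried out stops the machine.

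Consider a call with source size $i$. By induction on $i$, if $i$ is finite and $\mathcal M$ does not halt within $i$ steps, the call returns with all stacks restored. Indeed, its nested calls have source sizes below $i$. If $\mathcal M$ halts in exactly $n\le i\le\infty$ steps, the first $n$ nested calls return and the machine then stops.

Suppose that $\mathcal M$ does not halt. Start at line 1 with all stacks filled with $\infty$. The machine runs forever and never pops an initial symbol.

Suppose that $\mathcal M$ halts in $n$ steps. We claim that the machine stops from *every* configuration. Otherwise, every call it makes has source size below $n$ and returns. Consider the execution outside these calls. Loop 2 ends, because the own pile grows and is the source of each nested call. Loop 3 ends, because the own pile is finite and shrinks. So there are infinitely many returns with no matching call.

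Let $i_j$ be the size of the own pile of the frame resumed at the $j$-th such return. That frame's source has a token, since otherwise the next instruction stops the machine. Before returning, the frame moves all its own tokens to the source. Hence $i_{j+1}\ge i_j+1$. Once $i_j>n$, the resumed frame makes a call with source size at least $n$, a contradiction.

**Coding.** Number the control states and symbols in $\{1,\dots,b\}$, and let $B=4b+4$. Code the control state $i$ by $4i/B$ and a stack $s_1s_2\cdots$ by $\sum_j4s_jB^{-j}$. Pushing $s$ is the map $x\mapsto(x+4s)/B$, and popping $s$ is its inverse.

For each tuple $\omega$ of control state and top symbols at which the machine does not stop, let $A_\omega$ be the affine map that performs the step. Let $d_\omega(x)$ be the distance from $x$ to the box $\prod_i[4\omega_i/B,(4\omega_i+1)/B]$. Distinct boxes are at least $3/B$ apart. With $\operatorname{cl}$ denoting coordinatewise clipping to $[0,1]$, define
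$$F(x)=\max_\omega\big(\operatorname{cl}(A_\omega x)-(Bd_\omega(x)-1)^+\big)^+,\qquad\varphi(x)=\big(2B\min_\omega d_\omega(x)-1\big)^+ .$$
If $d_\omega(x)\le1/B$, then $F(x)=\operatorname{cl}(A_\omega x)$.

**Claim (1).** Suppose that $\varphi\le1/2$ along an orbit. After its first point the orbit lies in $[0,1]^d$, and each point is within $1/B$ of exactly one box. A pushed symbol is read correctly, and the matching pop restores the earlier coordinate exactly. An unmatched pop exposes a value that is read as some symbol, which we declare to be the next symbol of the initial stack. The boxes thus describe an infinite run. This is impossible if $\mathcal M$ halts.

**Claim (2).** Let $x^*$ code the initial configuration of the infinite run above. Fix a stack. Let $H_n\in[0,n]$ be its height above the initial level, and let $D_n$ be the distance of its coordinate in $x_n$ from the true code.

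As long as all errors are at most $1/(4B)$, the map $F$ uses the correct $A_\omega$. With $\epsilon_n=\|x_n-F(x_{n-1})\|$, this gives $D_n\le B^{H_{n-1}-H_n}D_{n-1}+\epsilon_n$. Hence
$$D_n\le B^{H_n}D_n\le\sum_{i\le n}B^i\epsilon_i\le\frac1{4B}.$$
The control coordinate has error at most $\epsilon_n$. By induction every $x_n$ is within $1/(4B)$ of a box, and $\varphi$ vanishes within $1/(2B)$ of every box. $\square$

## APPENDIX C: PROOF OF THEOREM 1

A *subsolution* at load $\theta'$ is a Lipschitz path $\bar q>0$ with $\dot{\bar q}\le\theta'\lambda^*-\bar\mu$ almost everywhere, for some $\bar\mu\in\sum_kp_k\Gamma_k(\bar q)$.

**Lemma 5 (Comparison).** *Let $\bar q$ be a subsolution at load $\theta'$. Let $q$ be a fluid path at load $\theta>\theta'$ with the same shares and $q(0)\ge\bar q(0)$. Then $q\ge\bar q$.*

*Proof.* Say that user $i$ *wins* $(k,s)$ at $\bar q$ if it maximizes $w^k_is_i\bar q_i$. Join two users by an edge for each pair $(k,s)$ that both win. Multiplying the tie equations around a simple cycle cancels $\bar q$. By Assumption 2 the cycle uses a single scheduler, so the weights cancel too, and the rate ratios multiply to $1$. Hence there is $\omega>0$ such that $\omega_is_i=\omega_js_j$ whenever $i$ and $j$ both win $(k,s)$ at $\bar q$.

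Let $V=\min_iq_i/\bar q_i$. Consider a time with $0<V<1$ at which all derivatives exist, and let $J$ be the set of minimizers. Suppose that $i\in J$ wins $(k,s)$ at $q$. For every $j$,
$$Vw^k_js_j\bar q_j\le w_j^ks_jq_j\le w^k_is_iq_i=Vw^k_is_i\bar q_i .$$
So $i$ wins $(k,s)$ at $\bar q$, and all winners of $(k,s)$ at $\bar q$ lie in $J$. Summing over $(k,s)$ gives $\sum_J\omega_i\mu_i\le\sum_J\omega_i\bar\mu_i$. Therefore
$$\dot V\sum_J\omega_i\bar q_i=\sum_J\omega_i(\dot q_i-V\dot{\bar q}_i)\ge\sum_J\omega_i\big((\theta-\theta')\lambda_i^*-(1-V)|\dot{\bar q}_i|\big).$$
The right side is positive when $V$ is slightly below $1$. Thus $V$ never falls below $1$. $\square$

**Lemma 6.** *Suppose that a subsolution at load $\theta'$ has $\bar q(H)>\bar q(0)$, and let $\theta>\theta'$. Then there are a rational initial state and a finite sequence of schedulers with rational durations for which every fluid path at load $\theta$ is an expanding cycle.*

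*Proof.* We may take $H$ rational. Choose a rational $q_0$ with $\bar q(0)\le q_0<\bar q(H)$. Approximate the integrated shares of $\bar q$ uniformly by shares $p^n$ that use one scheduler at a time and switch at finitely many rational times. Every limit of fluid paths from $q_0$ with shares $p^n$ dominates $\bar q$, by Lemma 5. So for large $n$ all these paths are positive and end above $q_0$. $\square$

**Claim (1).** Suppose that a fluid path at load $\theta$ has $|q|\ge1/2$ forever. By Assumption 1, a user whose queue is a sufficiently small fraction of the largest queue receives no service. For large $C$, the function $Cq_i-\max_jq_j$ therefore increases at a rate bounded below whenever it is negative. After a time shift, $\max_jq_j\le C\min_jq_j$ at all times.

For $\eta>0$ define
$$\alpha(s)=\exp\int_0^s\frac{\eta\,ds'}{|q(s')|},\qquad t(s)=\int_0^s\alpha,\qquad\bar q(t(s))=\alpha(s)q(s).$$
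Then $\dot{\bar q}=\dot q+\eta q/|q|$ and $\Gamma_k(\bar q)=\Gamma_k(q)$. Given $\theta'>\theta$, the path $\bar q$ is thus a subsolution at load $\theta'$ when $\eta$ is small.

Since $|q(s)|=O(1+s)$, we have $\alpha\to\infty$. All coordinates of $\bar q$ tend to infinity, so $\bar q(H)>\bar q(0)$ for some $H$. By Lemma 6, every load above $\theta$ admits an expanding cycle, so $\theta\ge\theta_c$. The claim now follows from Lemma 1.

**Claim (2).** Let $\bar q$ be an expanding cycle at a load below $\theta$, and choose $\chi>1$ with $\bar q(H)>\chi\bar q(0)$. The timetable uses any one scheduler for $Cn$ slots. In round $j\ge0$ it then repeats the schedulers of the cycle, with durations multiplied by $n_j=n\chi^j$ and rounded.

For suitable $C$, with positive probability the initial period consists of outages and ends with $Q\ge n\bar q(0)$. At the start of round $j$ we always have $|Q|=O(n_j)$.

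By compactness and Lemma 5, there is $\eta>0$ with the following property for large $n$. If round $j$ starts with $Q\ge n_j\bar q(0)$ and is $\eta n_j$-regular, then all queues stay above a fixed multiple of $n_j$, and the round ends with $Q\ge n_{j+1}\bar q(0)$. By (1), the probabilities of irregular rounds sum to less than $1$ for large $n$. The timetable is therefore unstable. It makes $O(\log t)$ switches, and its minimum dwell time is proportional to $n$.

**Claim (3).** The velocities allowed by (2), for one scheduler or for unrestricted shares, form a compact convex set whose graph is closed and semialgebraic. Let $C$ bound their norm. An *$n$-skeleton* is a sequence $q_j\ge0$ such that $n(q_{j+1}-q_j)$ lies in the convex hull of the velocities allowed within distance $C/n$ of $q_j$.

Sampling a fluid path at multiples of $1/n$ gives a skeleton. Conversely, interpolated skeletons with bounded initial states converge along subsequences to fluid paths as $n\to\infty$. For rational $\theta$, the existence of a finite skeleton with given rational linear constraints is decidable, by Tarski's theorem. We run two searches.

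- Search for $H$ and $n$ such that no skeleton on $[0,H]$ has $|q_0|=1$ and all $|q_j|\ge1/2$. This succeeds if $\theta<\theta_c$, by the proof of Claim (1) and compactness. Success implies $\theta\le\theta_c$, by Lemma 1 and Claim (2).
- Search for rational data as in Lemma 6, and for $n$ with the switching times on the grid, such that every skeleton stays above $C/n$ and ends above its initial state. This succeeds if $\theta>\theta_c$, by Lemma 6 and compactness. Success implies $\theta\ge\theta_c$.

Interleaving the searches over all rational $\theta\in(0,1)$ gives lower and upper bounds that converge to $\theta_c$. $\square$

## APPENDIX D: PROOF OF THEOREM 2

### Claims (1) and (2)

Fix $\theta<1$, and suppose that a fluid path has $|q|\ge1/2$ forever. By Lemma 1, it suffices to show that its shares are not constant and that $\mathcal M$ does not halt.

**Step 1: Upper bounds.** The upper bound of Lemma 3 holds with $\Delta=0$ for arbitrary shares. Apply it in turn to the copies of $N$, the pairs, the buffers, the readers, the other nodes and the guard. The isolated user drains. So after some time $t_*$,
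$$|q|\le CN,\qquad c\le(1+\varepsilon)N,\qquad h_K\le c,\qquad h_l\le(2c-N)^+\quad(l<K).$$
In particular, $N$ is bounded away from zero. Put $y_l=h_l-N$ and $\mu=c-N$. Then $\mu\le\varepsilon N$, $y_K\le\mu$, and $y_l\le2\mu^+$ for all $l$.

**Step 2: The guard cannot fall entirely below $N$.** Let $W=\max_l(K+l)y_l$. We claim that $W\ge0$ after $t_*$.

Suppose that $-(K+1)N<W<0$, and let $l$ attain the maximum. If $l\ge2$, then $y_{l-1}<y_l$. If $l=1$, then $h_1>0$ and $2y_K\le(1+1/K)y_1<y_1$. In both cases $h_l$ exceeds the positive part of its target, so $\dot y_l\le2-\delta_0\Lambda$. Thus both $W$ and $W+(K+1)N$ decrease at a rate bounded below.

Consequently, once $W$ is negative it stays negative, and $W+(K+1)N$ reaches zero and remains there. Since $W+(K+1)N\ge(K+1)h_1$, we then have $h_1=0$ forever. The users $h_2,\dots,h_{K-1}$ and $N$ drain in turn, which contradicts Step 1.

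**Step 3: The guard stays close to $N$.** We claim that $y_l\ge-C_0\mu^+$ for every $l$. Suppose that $y_l(t)=-Y$ with $Y>C_0\mu^+(t)$. Put $\zeta=\delta_0Y/(64K)$, so that $2\mu^+(t)<\zeta/2$.

On $I=[t,t+Y/(8\Lambda)]$, law (L0) gives $y_l\le-Y/2\le-\zeta$. For large $\Lambda$, the value $\mu$ changes by at most $\zeta/4$ on $I$, so all $y_j\le\zeta$ there.

While one guard user is at most $N-\zeta$, so is the positive part of the next user's target. By Lemma 3, the next user reaches $N-\zeta$ within time $4\zeta/(\delta_0\Lambda)=Y/(16K\Lambda)$, and does not exceed it again in $I$. Going around the loop makes $W<0$ within $I$, contrary to Step 2.

It follows that
$$\mu\ge0,\qquad|y_l|\le C_0\mu\le N/4 . \tag{9}$$
Here $\mu<0$ is excluded because it would give $0\le y_K\le\mu$. In particular, $N$ is below its target.

**Step 4: The shares are controlled.** Let $\mu^*(t)=\max_{[t_*,t]}\mu$. By (3) and (9), scheduler $l\bmod K$ always drains $h_l$. For $I\subset[t_*,t]$, we get
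$$-2|I|-2C_0\mu^*(t)\le h_l[I]\le\Lambda\Big(\theta\rho_2|I|-\int_Ip_{l\bmod K}\Big).$$
So (5) holds on $[t_*,t]$ with $\beta=2C_0\mu^*(t)/\Lambda$.

Sum (5) over $k$, use $\mu^*(t)\le\varepsilon(N(t_*)+2t)$, and let $t\to\infty$. For large $\Lambda$ this gives $\theta\ge1/(2K)$. The laws of Section IV-A therefore apply on $[t_*,t]$ with
$$\Delta(t)=4\sigma_cC_0\,\mu^*(t)/\Lambda. \tag{10}$$

By (L2), $N(t)\ge N(s)+\delta_0(t-s)-\Delta(t)$ for $t_*\le s\le t$. Also $\Delta(t)\le(\sigma_c/\Lambda)\max_{[t_*,t]}N$. Hence $N(t)\ge\frac12\max_{[t_*,t]}N$, $\Delta(t)\le2\sigma_cN(t)/\Lambda$, and $N(t)\to\infty$.

Apply Lemma 3 through the circuit. After a further finite time, all buffers, readers, nodes and pair sums are within $O(\Delta(t))$ of their ideal values. Comparing $c=N+\mu\ge N$ with its ideal value gives
$$a\le\varepsilon N+O(\Delta)\le N/10,\qquad\mu\le m+O(\Delta). \tag{11}$$
For large $\Lambda$, every later interval over which $N$ grows by a factor of at most $5\gamma$ is therefore good, with $\Delta$ evaluated at its right end.

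**Step 5: The computation starts.** We have $0.7N\le E\le(\gamma+5)N$. If all $g_j$ vanished while $N$ grew by the factor $2\gamma$, then (6) would contradict these bounds. So $g_{j+1}>0$ for some $j$ at some time.

At that time $E_j>N/2$ and $E_{j-1}<N/4$. Part 1 of Lemma 4 leads to a time with $E_j,E_{j-1}\le0.26N$. Since $E\ge0.7N$, this time is $(j+1)$-ready. Part 2 now gives an infinite sequence of ready times $t_n$ satisfying (8).

**Step 6: The shares are not constant.** By (4) and (11), $|o-\psi|\le N/5$. So $0.8N\le o\le4.2N$, and (L4) applies with no error. If $p_0$ were constant, the probe's $\hat v$ would be affine in time. Since it tends to infinity, it would be increasing.

Consider a step that writes register $0$. When $N$ reaches $\nu+0.2e$, we have $\psi=4N$, so $o\ge4.5e$. When $N$ later reaches $2.1e$, we have $g_0=0$, so $o\le2.6e$. As $\hat v=(1+K/\kappa)o+O(\Delta)$, this is a contradiction. Claim (1) follows.

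**Step 7: The errors vanish.** Let $M_n=\max\{\mu^*(t_n),m(t_n)\}$. By Lemma 4, $m\le(\gamma/8)m(t_n)+O(\Delta(t_{n+1}))$ on $[t_n,t_{n+1}]$. Together with (10) and (11), this gives
$$M_{n+1}\le\frac\gamma8M_n+O\Big(\frac{M_{n+1}}\Lambda\Big).$$
The implied constant does not depend on $\Lambda$. So $M_{n+1}\le(\gamma/4)M_n$ for large $\Lambda$. Since $e_{n+1}\ge(\gamma/2)e_n$, we obtain $\Delta(t_{n+1})/e_n\to0$. By (8), $x_{n+1}-F(x_n)\to0$.

In each step there is a moment with $g_{j+1}\ge\gamma e_n$ and $N\le1.7e_n$. At that moment (4) and (11) give $\Phi(v^j)\le N/10$. Hence $\varphi(x_n)\le1/2$ for all $n$.

Any limit point of the bounded sequence $(x_n)$ thus has an $F$-orbit on which $\varphi\le1/2$. By Lemma 2, $\mathcal M$ does not halt. Claim (2) follows.

### Claim (3)

Suppose that $\mathcal M$ does not halt and $\theta\ge1/K+\delta$. Constants may now depend on the whole instance.

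**The meta-scheduler.** Set $p_0=1/K+\delta_0$ if $o>\psi$, and $p_0=1/K-\delta_0$ otherwise. Divide the remaining probability equally. Then $p_k\le\theta\rho_2-2\delta_0$ for every $k$. So (5) holds with $\beta=0$, and (L2) holds for the guard as well.

**The initial state.** For a large integer $e_0$, consider the state with
$$v^0=e_0\Big(1,\tfrac{1+x^*}2,1\Big),\quad v^1=v^2=0,\quad N=o=\tfrac{e_0}2,\quad h_l=(1+\varepsilon)N.$$
Each pair has sum $(\gamma+4)N$ and difference equal to its stored value. Buffers, readers and nodes have their ideal values, and the isolated user is empty. We choose $e_0$ so that all queues are integers.

This state is reached with positive probability through outages alone, without ending the first busy period. Restart the clock there. By (1), with probability at least $1/2$ the path is $H^{2/3}$-regular on $[0,H]$ for every integer $H\ge e_0$. On this event the laws hold on $[0,t]$ with $\Delta(t)=O((e_0+t)^{2/3})$.

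**The invariant.** Let $f(t)=(e_0+t)^{3/4}$. We claim that, for large $e_0$, at all times
$$a=0,\qquad\min\{\varepsilon N,m\}\ge3Kf,\qquad h_l\ge N+(2K-l)f\quad(1\le l\le K). \tag{12}$$
This holds initially. Suppose that it first fails in some slot. Up to and including that slot, it holds with error $O(1)$.

On this period $N$ is below its target. By (L0) and (L2), $N(t)$ lies between two constant multiples of $e_0+t$. By Lemma 3, buffers, readers, nodes and pair sums are within $O(\Delta)$ of their ideal values. Time $0$ is $0$-ready, so Lemma 4 applies step by step, with $\Delta=O(e_n^{2/3})$ in step $n$. For large $e_0$ we have $\gamma e_n/2\le e_{n+1}\le2\gamma e_n$ and $N(t_n)\le e_n/2$. We now verify (12) in the slot where it was supposed to fail.

*Margin.* Let $m_n$ be the margin of the current register at $t_n$. Then $m_0=e_0$ and $m_{n+1}\ge(\gamma/8)m_n-O(e_n^{2/3})$. Since $\gamma/16\ge(2\gamma)^{3/4}$, induction gives $m_n\ge e_0^{1/4}e_n^{3/4}$. During step $n$ we have $m\ge m_n-O(\Delta)$ and $f=O(e_n^{3/4})$, while $N$ is of order $e_n$. The second condition follows.

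*Guard.* Since $c\ge N+2Kf$, each $h_l$ has target at least $N+(2K-l+1)f-O(1)$. By Lemma 3, $h_l\ge N+(2K-l+1)f-O(\Delta)$. The third condition follows.

*Alarm.* We check the four terms of (4).

- In each step $\nu=e_n$, so the write is complete when $N$ reaches $1.2e_n$. Hence $E>0.8N$.
- We have $L^j\le\gamma N$, because $g_j>0$ requires $E_{j-1}<N$. By (L3) and (6), every register difference lies between $-O(\Delta)$ and $\gamma N+O(\Delta)$, as the errors of successive steps sum geometrically. The probe also lies in this range. So every paired user has $z\ge2N-O(\Delta)>N$.
- By (8) and $\gamma/2\ge(2B)^3$,
$$\sum_{n\ge1}B^n\|x_n-F(x_{n-1})\|=O\Big(\sum_{n\ge0}B^ne_n^{-1/3}\Big)=O(e_0^{-1/3}).$$
During step $n$, the value $x(v^j)$ of the current register stays within $O(e_n^{-1/3})$ of $x_n$. By Lemma 2, $\Phi(v^j)=0$. The terms for the other two registers vanish because $g_j=g_{j-1}=0$.
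- By (L4) and the choice of $p_0$, the probe moves toward $\psi$ at speed at least $\delta_0\sigma_p$, up to $O(\Delta)$. By (L0) and (L3), $\psi$ moves at less than half this speed when $\sigma_p$ is large. The argument of Lemma 3 gives $|o-\psi|=O(\Delta)<N/10$.

Thus (12) never fails. With positive probability $N$ stays positive and grows linearly, so the meta-scheduler is unstable. $\square$
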